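# The Limit Flow of a Descent Algorithm without Line Search and Its Attraction to Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the curve followed by the descent algorithm of Chen, Luo, Han and Chen when a smooth objective is multiplied by $\varepsilon\to0$ and the Lipschitz estimate $L_k$ is a constant of order $\sqrt\varepsilon$. After a nondegenerate first step, the iterates approximate an explicit flow. In general this is not the gradient flow, because a Hessian drift along the level sets survives in the limit. In this regime, a nondegenerate saddle point in the plane attracts an open set of starts if its negative curvature exceeds an explicit threshold. For planar quadratics we find the limiting basin and show that the threshold is sharp. On the population loss of phase retrieval, with suitable parameters and a Wolfe first step that do not depend on the dimension, the algorithm started uniformly on the unit sphere converges to a strict saddle point with probability exponentially close to one.

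**Keywords:** Unconstrained Optimization, Descent Method, Negative Momentum, Limit Flow, Saddle Point

## 1. Introduction

Descent methods for the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

generate points $x_{k+1}=x_k+\alpha_kd_k$. Write $g_k=\nabla f(x_k)$. The line search for $\alpha_k$ (see [1]) can be replaced by the formula

$$\alpha_k=-\frac{g_k^Td_k}{L_k\|d_k\|^2},\tag{2}$$

where $L_k$ estimates the Lipschitz constant of the gradient. Rules of this kind were studied by Sun and Zhang [2] and by Shi and Shen [3]. Extending a method of Zhou [4], Chen, Luo, Han and Chen [5] studied the global convergence of (2) with a direction that has two unusual features. The previous direction enters with a negative sign, and its weight depends on the previous step length. The method is therefore not invariant under a rescaling of $f$.

We ask which curve this algorithm follows when its steps become short. The expected answer is the gradient flow. In [6], Kovachki and Stuart proved this, up to a change of time, for momentum methods with a fixed momentum factor. A term $\nabla^2f\,\nabla f$ occurs in the modified equations of [6] [7] [8], but it vanishes with the step size. In [9] [10], oscillating iterations are modelled by averaged flows. We borrow that point of view, although the oscillation there is caused by steps at the stability limit.

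For the algorithm of [5] the answer is different. Let $f=\varepsilon F$, let $L_k$ be constant, and let $\varepsilon\to0$ with $\kappa=(1-\rho)\varepsilon/(2\rho L_k^2)$ fixed, where $\rho$ is the parameter of the algorithm. For a nondegenerate first step we find the limit in every dimension, with an error bound. In the plane it is

$$\dot x=-\nabla F-\kappa\Big(I-\frac{\nabla F\,\nabla F^T}{\|\nabla F\|^2}\Big)\nabla^2F\,\nabla F.\tag{3}$$

The second term changes which stationary points attract. Strict saddle points are almost always avoided by gradient descent with short steps [11], by the heavy-ball method with suitable parameters [12], and by gradient descent with a stabilized Armijo search [13]. Examples of capture have been built from an exceptional step size [13, Remark 6] and from gradient noise [14]. We show that a planar saddle point of $F$ with negative eigenvalue $-\nu$ captures an open set of starts when $\kappa\nu>1$ and $\varepsilon$ is small. Here the iteration is deterministic and monotone, and after the first step $1/L_k$ is far below the stability limit. The effect resembles the stabilization of an inverted pendulum by vibration [15], except that the algorithm produces the vibration itself. By symmetry it also occurs, in every dimension, for the population loss of phase retrieval, a problem that randomly initialized gradient descent solves [16].

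Section 2 states the algorithm and the flow. Section 3 proves convergence to the flow. Section 4 treats saddle points.

## 2. The Algorithm and Its Limit Flow

Unless another function is specified, we assume the following.

**(H)** $n\ge2$, and $F\in C^3(\mathbb R^n)$ is bounded below and has bounded derivatives of orders one, two and three.

We use the algorithm of [5] with constant $L_k$ and zero stopping tolerance.

**Algorithm 2.1.** Fix $x_1$, $\Lambda>0$, $\frac12\le\rho<1$ and $0<\mu_1<\frac12<\mu_2<1$.

Step 1. Put $d_1=-\rho g_1$. Choose $\alpha_1>0$ satisfying the Wolfe conditions with constants $\mu_1,\mu_2$. Put $x_2=x_1+\alpha_1d_1$ and $k=2$.

Step 2. Stop if $g_k=0$. Otherwise put

$$s_k=\frac{\rho\|g_k\|^2}{\rho\|g_k\|^2+(1-\rho)|g_k^Td_{k-1}|},\qquad d_k=-\rho\Big(1-\frac{\alpha_{k-1}s_k}{1+\alpha_{k-1}}\Big)g_k-(1-\rho)\frac{\alpha_{k-1}s_k}{1+\alpha_{k-1}}d_{k-1}.\tag{4}$$

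Step 3. Take $\alpha_k$ from (2) with $L_k=\Lambda$. Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 2.

Fix $\kappa>0$ and put $\gamma=(1-\rho)/\rho$. For a large parameter $q$, we run the algorithm with

$$f=\gamma hF,\qquad \Lambda=\frac\gamma q,\qquad\text{where } h=\frac{2\kappa}{q^2},\quad \eta=qh=\frac{2\kappa}q.\tag{5}$$

The Lipschitz constant $L$ of $\nabla f$ is of order $q^{-2}$. For each large $q$, the requirement $\rho L\le L_k\le m_kL$ of [5] therefore holds with a constant $m_k$ of order $q$.

Write $G=\|\nabla F\|$, $v=-\nabla F/G$, $P=I-vv^T$ and $H=\nabla^2F$. A subscript $k$ means evaluation at $x_k$, and $\Delta_k=x_{k+1}-x_k$.

The first step is $x_2=x_1-\sigma\nabla F(x_1)$ with $\sigma=(1-\rho)h\alpha_1$. The Wolfe conditions read

$$\frac{F(x_1)-F(x_2)}{\sigma G_1^2}\ge\mu_1,\qquad \frac{\nabla F(x_2)^T\nabla F(x_1)}{G_1^2}\le\mu_2.\tag{6}$$

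A *start* is a pair $(x_1,\sigma)$ with $\sigma>0$ and $G_1G_2\ne0$ that satisfies (6). Put $W=s_2P_2\Delta_1/G_2$ and, if $W\neq0$,

$$\Theta=\begin{cases}W/\|W\|^2+P_2H_2v_2,&v_1^Tv_2\ge0,\\ W,&v_1^Tv_2<0.\end{cases}$$

The start is *regular* if $W\ne0$ and $\Theta\ne0$. None of these notions depends on $q$.

The limit flow acts on pairs $(x,u)$, where $G(x)\ne0$ and $u$ is a unit vector orthogonal to $v$. With $b=u^THv$ and $c=u^THu$, it is

$$\dot x=-\nabla F-\kappa\,uu^TH\nabla F,\qquad \dot u=Hu-cu+\kappa bc\,v.\tag{7}$$

Differentiation shows that this field is tangent to the constraints $\|u\|=1$ and $u^T\nabla F=0$. The system is invariant under $u\mapsto-u$, and for $n=2$ its first equation is (3).

To obtain estimates that remain useful near stationary points, we use the state $Y=(x,\ell,v,u)$ with $\ell=\log G$. Then (7) becomes $\dot Y=V(Y)$, where $V=V_0+\kappa bV_1$ and

$$V_0=(e^\ell v,\ -v^THv,\ -PHv,\ Hu-cu),\qquad V_1=(e^\ell u,\ -b,\ -PHu,\ cv).\tag{8}$$

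By (H), the maps $V_0,V_1,b$ are bounded and Lipschitz on the convex set $\{e^\ell\le\sup G,\ \|v\|\le1,\ \|u\|\le1\}$. In particular $\dot\ell$ is bounded, so the flow $\phi_\tau$ exists for all times $\tau$.

**Remark 2.1.** Along (7) we have $\frac{d}{d\tau}F=-G^2$, as for the gradient flow. The extra term moves $x$ within its level set toward smaller $G$. In the plane it vanishes exactly where $\nabla F$ is an eigenvector of $H$, that is, on the gradient extremals (see [17]).

## 3. Convergence to the Limit Flow

All statements in this section hold for sufficiently large $q$. The threshold for $q$ and the constants in $O(\cdot)$ depend only on $F,\kappa,\rho$ and on the numbers $K,\tau_0$ where these occur. In Lemma 3.3 and Theorem 3.2 they also depend on the start.

**Lemma 3.1.** From any start the algorithm never stops, and $F(x_k)$ decreases. For $k\ge2$, the direction $d_k$ is a positive multiple of $v_k+T_k$ for some $T_k\perp v_k$. Put $z_k=\|T_k\|$ and $\bar H_k=\int_0^1H(x_k+t\Delta_k)\,dt$. Then

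$$\Delta_k=\eta G_k\frac{v_k+T_k}{1+z_k^2},\qquad \frac{G_{k+1}}{G_k}v_{k+1}=v_k-\eta\bar H_k\frac{v_k+T_k}{1+z_k^2},\tag{9}$$

$$T_{k+1}=-qs_{k+1}\frac{G_k}{G_{k+1}}\frac{P_{k+1}(v_k+T_k)}{1+z_k^2},\qquad z_{k+1}=\frac{qs_{k+1}\zeta_k}{p_k^2+\zeta_k^2},\tag{10}$$

where $e_k=\Delta_k/\|\Delta_k\|$, $p_k=1-\eta e_k^T\bar H_ke_k$ and

$$\zeta_k=\Big\|(I-e_ke_k^T)\Big(\sqrt{1+z_k^2}\,v_k-\eta\bar H_ke_k\Big)\Big\|.$$

Moreover,

$$|\zeta_k-z_k|\le\eta\|(I-e_ke_k^T)\bar H_ke_k\|.\tag{11}$$

**Proof.** Suppose $G_k\ne0$ and $\alpha_{k-1}>0$. From (4) and (5),

$$v_k^Td_k=\frac{1-\rho}{1+\alpha_{k-1}}\big(hG_k+2s_k\max\{-v_k^T\Delta_{k-1},0\}\big),\qquad P_kd_k=-\frac{(1-\rho)s_k}{1+\alpha_{k-1}}P_k\Delta_{k-1}.\tag{12}$$

Thus $v_k^Td_k>0$ and $\alpha_k>0$, and (2) gives (9). It follows that $G_{k+1}/G_k=1+O(1/q)$, so $G_{k+1}\ne0$. Also $\nabla F(x_k)^T\Delta_k=-\|\Delta_k\|^2/\eta$, so $F$ decreases by Taylor's formula.

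The second identity in (9) can be written as

$$G_{k+1}v_{k+1}=\frac{\|\Delta_k\|}{\eta}\Big(\sqrt{1+z_k^2}\,v_k-\eta\bar H_ke_k\Big).$$

The vector in parentheses has component $p_k>0$ along $e_k$, and its orthogonal component has length $\zeta_k$. Hence $g_{k+1}^Td_k=p_kg_k^Td_k<0$, and (12) gives $T_{k+1}=-s_{k+1}P_{k+1}\Delta_k/(hG_{k+1})$. This is the first formula in (10). The second follows from

$$\frac{\|\Delta_k\|}{G_{k+1}}=\frac{\eta}{\sqrt{p_k^2+\zeta_k^2}},\qquad \|P_{k+1}e_k\|=\frac{\zeta_k}{\sqrt{p_k^2+\zeta_k^2}}.$$

Finally, the component of $\sqrt{1+z_k^2}\,v_k$ orthogonal to $e_k$ has length $z_k$, which gives (11). □

**Lemma 3.2.** For $k\ge3$,

$$z_k\le\tfrac23q,\qquad 1\le 1/s_{k+1}\le1+\min\{1,2^{2-k/2}\}.$$

If $v_1^Tv_2\ge0$, then also $1/s_3\le1+1/(1+\alpha_1)$.

**Proof.** By (10), $z_k\le q/(2p_{k-1})\le2q/3$. Suppose $g_k^Td_{k-1}\le0$. This holds for $k\ge3$, and for $k=2$ if $v_1^Tv_2\ge0$. Then (4), (9) and (12) give

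$$\frac1{s_{k+1}}-1=\frac{(1-\rho)p_kG_k^2}{(1+\alpha_{k-1})G_{k+1}^2}\le\frac1{1+\alpha_{k-1}},\qquad \alpha_k=\frac{q(1+\alpha_{k-1})}{(1-\rho)(1+z_k^2)}.$$

For $k\ge3$, the first formula in (10) yields

$$(1+z_k^2)(1+z_{k+1}^2)\le1+z_k^2+q^2G_k^2/G_{k+1}^2\le2q^2.$$

Since $1-\rho\le\frac12$, we get $\alpha_{k+1}\ge2(1+\alpha_{k-1})$. Therefore $1+\alpha_{k-1}\ge2^{k/2-2}$ for $k\geq3$. □

For $K\ge1$, call an index $k\ge3$ *$K$-active* if $1/K\le z_k\le K\sqrt q$.

**Lemma 3.3.** For a regular start, the index $4$ is $K$-active for some $K$ independent of $q$, and $T_4/z_4=-\Theta/\|\Theta\|+O(1/q)$. If $v_1^Tv_2\neq0$, the constants are locally uniform in the start.

**Proof.** By (9), each step with $k\ge2$ changes $x$, $\ell$ and $v$ by $O(1/q)$.

*Case 1: $v_1^Tv_2\ge0$.* By (12), $T_2=-W/h$. Since $\alpha_1$ is of order $q^2$, Lemma 3.2 gives $s_3=1+O(q^{-2})$. Thus (10) gives $T_3=\eta W/\|W\|^2+O(q^{-2})$. By (9),

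$$P_4v_3=P_4(v_3-v_4)=\eta P_2H_2v_2+O(q^{-2}).$$

A second use of (10) gives $T_4=-2\kappa s_4\Theta+O(1/q)$, where $\frac12\le s_4\le1$.

*Case 2: $v_1^Tv_2<0$.* We have $\|d_2\|\le\|g_2\|+\|d_1\|=O(\|g_3\|)$, so $s_3$ is bounded away from zero. Now (12) and (10) give successively

$$T_2=-a_2W,\qquad T_3=qa_3(W+O(1/q)),\qquad T_4=-a_4(W+O(1/q)),$$

with $a_2,a_3,a_4$ between two positive constants.

In both cases the constants involve only upper and lower bounds for quantities that are continuous in the start within that case. This gives the uniformity. □

**Lemma 3.4.** Let $k\ge3$ and $z_k\ge1/K$. Then $T_{k+1}\ne0$. Write $T_k=t_ku_k$ and $T_{k+1}=t_{k+1}u_{k+1}$, with unit vectors $u_k,u_{k+1}$ and $t_kt_{k+1}<0$. The states $Y_k=(x_k,\ell_k,v_k,u_k)$ satisfy $Y_{k+1}-Y_k=O(\eta/z_k)$. If $z_k\ge\sqrt q/2$, then

$$Y_{k+1}-Y_k=\eta\big(t_k^{-2}V_0(Y_k)+t_k^{-1}V_1(Y_k)\big)+O(q^{-5/2}).\tag{13}$$

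**Proof.** Drop the subscript $k$ and put $\delta=\eta\bar H(v+tu)/(1+t^2)=O(\eta/z)$. By (9), up to errors $O(\|\delta\|^2)$,

$$\ell_{k+1}=\ell-v^T\delta,\quad v_{k+1}=v-P\delta,\quad P_{k+1}u=u+(u^T\delta)v,\quad P_{k+1}v=P\delta.$$

Hence $P_{k+1}(u+v/t)\ne0$. By (10), $u_{k+1}$ is the normalization of this vector, so

$$u_{k+1}=u+(u^T\delta)v+t^{-1}(P-uu^T)\delta+O(\|\delta\|^2).$$

Together with (9), this proves the first estimate.

If $z\ge\sqrt q/2$, then up to errors $O(q^{-5/2})$,

$$\Delta=\eta G(t^{-2}v+t^{-1}u),\qquad \delta=\eta H(t^{-2}v+t^{-1}u).$$

Substituting these and using $(P-uu^T)Hu=Hu-bv-cu$ gives (13). □

The next lemma is the main step. The direction becomes almost orthogonal to the gradient and alternates between two sides, with a small bias determined by the Hessian.

**Lemma 3.5.** Let $k_0$ be $K$-active. Then $1/z_k=O(1)$ for all $k\ge k_0$. Put $t_k=(-1)^{k-k_0}z_k$, $u_k=T_k/t_k$ and $b_k=u_k^TH_kv_k$. There is $k_1=k_0+O(q\log q)$ such that

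$$\sum_{k_0\le k<k_1}\frac1{z_k}=O(\sqrt q\log q),\tag{14}$$

$$t_k=(-1)^{k-k_0}\sqrt q-\kappa b_k+O(q^{-1/2})\qquad(k\ge k_1).\tag{15}$$

**Proof.** Put $E=e^5$ and $K_1=2EK$. Whenever $z_k\ge1/K_1$, (10) and (11) give

$$z_{k+1}=\frac{qs_{k+1}}{X_k},\qquad X_k:=\zeta_k+\frac{p_k^2}{\zeta_k}=z_k+\frac1{z_k}+\xi_k,\qquad \xi_k=O(1/q).\tag{16}$$

If $z_k\ge\sqrt q/2$, then $e_k=\operatorname{sgn}(t_k)u_k+O(q^{-1/2})$, and the unit vector along $(I-e_ke_k^T)v_k$ is $v_k+O(q^{-1/2})$. Expanding the norm that defines $\zeta_k$ then gives

$$\xi_k=-\operatorname{sgn}(t_k)\,\eta b_k+O(q^{-3/2}).\tag{17}$$

From now on let $k=k_0+2j$ and $Z_j=z_k$. As long as $Z_j\in\mathcal I:=[1/K_1,K_1\sqrt q]$, we have $z_{k+1}\ge\sqrt q/(4K_1)$. Applying (16) twice gives

$$Z_{j+1}=\frac{s_{k+2}}{s_{k+1}}\cdot\frac{X_k}{1+z_{k+1}^{-2}+\xi_{k+1}/z_{k+1}}.\tag{18}$$

*Stage 1.* Let $J=\lceil2\log_2q\rceil$. By (18) and Lemma 3.2,

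$$Z_{j+1}=\theta_j(Z_j+1/Z_j),\qquad |\log\theta_j|\le2^{1-j}+O(1/q).$$

These bounds sum to at most $5$ over $j<J$. By induction, for $j\le J$,

$$\frac1{EK}\le Z_j\le E(Z_0+jEK)\le K_1\sqrt q.$$

So $Z_j\in\mathcal I$ throughout this stage.

*Stage 2.* For $j\ge J$, both $s_{k+1}$ and $s_{k+2}$ equal $1+O(q^{-2})$. For $Z_j\in\mathcal I$, expansion of (18) gives

$$\begin{aligned}Z_{j+1}&=X_k-\frac{X_k^3}{q^2}-\xi_{k+1}\frac{X_k^2}q+O(q^{-3/2})\\&=Z_j+\frac1{Z_j}-\frac{Z_j^3}{q^2}+\xi_k-\xi_{k+1}\frac{Z_j^2}q+O(q^{-3/2}).\end{aligned}\tag{19}$$

The last three terms have total size at most $C/q$. On $\mathcal I$,

$$\frac1Z-\frac{Z^3}{q^2}=\chi(Z)(\sqrt q-Z),\qquad \chi(Z)=\frac{(\sqrt q+Z)(q+Z^2)}{Zq^2}\in\Big[\frac1q,1\Big].$$

Thus $Z_{j+1}$ is a convex combination of $Z_j$ and a point of $[\sqrt q-C,\sqrt q+C]$, with weight at least $1/q$ on the latter. Consequently $Z_j$ stays in $\mathcal I$ forever, and its distance from this interval contracts by a factor $1-1/q$ at each step. In particular,

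$$w_j:=Z_j-\sqrt q=O(1)\qquad\text{for } j\ge J+\lceil q\log q\rceil.$$

If $Z_j\ge\sqrt q/2$, the same holds for $Z_{j+1}$. Otherwise (19) gives $Z_{j+1}\ge Z_j+1/(2Z_j)$, hence $Z_{j+1}^2\ge Z_j^2+1$. Therefore $Z_{J+i}\ge\min\{\sqrt i,\sqrt q/2\}$. With Stage 1 and the lower bound for $z_{k+1}$, this proves (14) for any $k_1=k_0+O(q\log q)$.

*Stage 3.* Once $w_j=O(1)$, (16) gives $z_{k+1}=\sqrt q-w_j+O(q^{-1/2})$. By Lemma 3.4, $b$ then changes by $O(q^{-3/2})$ per step. From (17) and (19),

$$w_{j+1}=(1-4/q)w_j-2\eta b_k+O(q^{-3/2}).$$

Since $2\eta=4\kappa/q$, this says

$$w_{j+1}+\kappa b_{k+2}=(1-4/q)(w_j+\kappa b_k)+O(q^{-3/2}).$$

After $\lceil q\log q\rceil$ further values of $j$, we have $w_j+\kappa b_k=O(q^{-1/2})$ permanently. This is (15) for both $k$ and $k+1$. □

**Theorem 3.1.** Assume (H) and (5). Let $\tau_0>0$ and let $k_0$ be $K$-active. Then

$$\|Y_k-\phi_{(k-j)h}(Y_j)\|=O(q^{-1/2}\log q)\qquad\text{whenever } k_0\le j\le k\le j+\tau_0/h.$$

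**Proof.** For $k\ge k_1$, (15) gives

$$\frac1{t_k^2}=\frac1q+O(q^{-3/2}),\qquad \frac1{t_k}+\frac1{t_{k+1}}=\frac{2\kappa b_k}q+O(q^{-3/2}).$$

Add (13) for $k$ and $k+1$, and use $Y_{k+1}-Y_k=O(q^{-3/2})$. The result is

$$Y_{k+2}=Y_k+2hV(Y_k)+O(hq^{-1/2}).$$

Since $V$ is bounded and Lipschitz, the discrete Gronwall inequality proves the claim for $j\ge k_1$.

Between $k_0$ and $k_1$, the total variation of $Y_k$ is $O(q^{-1/2}\log q)$, by Lemma 3.4 and (14). In the corresponding time the flow moves by $O(q^{-1}\log q)$. The case $j<k_1$ now follows from the Lipschitz dependence of $\phi_\tau$ on its initial state. □

**Theorem 3.2.** Assume (H) and (5), and fix a regular start. Let $(x(\tau),u(\tau))$ solve (7) with $x(0)=x_2$ and $u(0)=\Theta/\|\Theta\|$. For every $\tau_0>0$,

$$\max_{2\le k\le\tau_0/h}\|x_k-x(kh)\|=O(q^{-1/2}\log q).$$

**Proof.** By Lemma 3.3, $Y_4$ is within $O(1/q)$ of the initial state of this solution, up to the sign of $u$. Apply Theorem 3.1 with $j=k_0=4$. □

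## 4. Attraction to Saddle Points

Let $n=2$, and let $x^*$ be a stationary point with $H(x^*)=\operatorname{diag}(\lambda,-\nu)$ in orthonormal coordinates, where $\lambda,\nu>0$. Write $v=\pm(\cos\psi,\sin\psi)$ with $|\psi|\le\pi/2$. By (8),

$$\dot v=-b(1+\kappa c)u,\qquad \dot\ell=-v^THv-\kappa b^2.$$

Fix a small open disc $U$ about $x^*$ on which $\|x-x^*\|=O(G)$. On $U$ we obtain

$$\begin{aligned}\dot\psi&=(\lambda+\nu)\sin\psi\cos\psi\,\big[1+\kappa(\lambda\sin^2\psi-\nu\cos^2\psi)\big]+O(G),\\ \dot\ell&\le-\lambda\cos^2\psi+\nu\sin^2\psi+O(G).\end{aligned}\tag{20}$$

Let $\mathcal W$ be the set of nonstationary points whose trajectory under (3) satisfies $x\to x^*$ and $\psi\to0$.

**Lemma 4.1.** Suppose $\kappa\nu>1$. Then $\mathcal W$ is open and contains a set

$$S=\{x\in U:\ 0<G<\bar G,\ |\psi|<\psi_0\},\qquad \bar G,\psi_0>0.$$

Given $K\geq1$ and a compact $\mathcal K\subset\mathcal W$, there is $\tau_0$ such that the following holds for all large $q$. If $k_0$ is $K$-active and $x_{k_0}\in S\cup\mathcal K$, then $x_k\in U$ for $(k-k_0)h\ge\tau_0$, and $x_k\to x^*$ R-linearly.

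**Proof.** By (20), we can choose $\theta,\psi_0>0$ and then $\bar G$ so that on $S$

$$\dot\ell\le-\frac\lambda2,\qquad \frac d{d\tau}|\psi|\le-\theta|\psi|+CG,\qquad C\bar G\le\frac{\theta\psi_0}4.$$

We also take $\bar G$ so small that $S$ lies in the disc about $x^*$ with half the radius of $U$. Then $S$ is forward invariant and $S\subset\mathcal W$. The set $\mathcal W$ consists of the points whose trajectory enters $S$, so it is open.

By compactness, all trajectories from $\mathcal K$ have entered $S$ by a common time. Hence there is $\tau_0$ such that, at all times $\tau\ge\tau_0$, every trajectory from $S\cup\mathcal K$ lies in $S$ with $|\psi|\le\psi_0/2$ and $G\le e^{-2}\bar G$. We may also require that $\ell$ has fallen by at least $2$ on trajectories from $S$.

Apply Theorem 3.1 to successive blocks of $\lceil\tau_0/h\rceil$ steps. Its error bound covers $x$, $\ell$ and $v$, and is the same for all blocks. For large $q$, every block therefore ends in $S$. Every block after the first stays in $U$ and lowers $\ell$ by at least $1$. Within a block, $\ell$ changes by a bounded amount. Since $\|x-x^*\|=O(G)$ on $U$, the convergence is R-linear. □

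**Theorem 4.1.** Assume (H) and (5) with $n=2$. Suppose $\kappa\nu>1$, or equivalently

$$(1-\rho)\,\big|\lambda_{\min}(\nabla^2f(x^*))\big|>2\rho\Lambda^2.$$

Then there is a nonempty open set of pairs $(x_1,\sigma)\in\mathbb R^2\times(0,\infty)$, all of them starts, from which Algorithm 2.1 converges R-linearly to the saddle point $x^*$ for all large $q$. The set does not depend on $q$, and one threshold for $q$ serves the whole set.

**Proof.** Take $x_1=x^*+\delta(1,\beta)$ and $\sigma=1/(2\lambda)$. First replace $F$ by its quadratic Taylor polynomial at $x^*$. The gradients at $x_1$ and $x_2$ are then

$$\delta(\lambda,-\nu\beta),\qquad \delta\big(\lambda/2,-\nu\beta(1+\sigma\nu)\big).$$

They are not parallel for $\beta\neq0$. As $\beta\to0$, the ratios in (6) tend to $3/4$ and $1/2$, while $v_1^Tv_2\to1$ and $\psi_2\to0$. Also $0\ne W\to0$, so $\|\Theta\|\to\infty$.

Fix a small $\beta\ne0$. As $\delta\downarrow0$, these quantities for $F$ tend to those for the Taylor polynomial. For small $\delta$ we thus have a regular start with strict inequalities in (6), $v_1^Tv_2>0$ and $x_2\in S$. These properties persist on a compact neighborhood of $(x_1,\sigma)$. On it, $x_4\in S$ for large $q$, and Lemmas 3.3 and 4.1 apply. □

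For quadratics the threshold is sharp and the limiting basin is explicit.

**Theorem 4.2.** Let $F(r,y)=\frac12(\lambda r^2-\nu y^2)$, assume (5), and fix a regular start. Put

$$D=2\kappa\lambda\nu F-\|\nabla F\|^2=\lambda^2(\kappa\nu-1)r^2-\nu^2(\kappa\lambda+1)y^2.$$

(a) If $D(x_2)>0$, then $x_k\to0$ for all large $q$.

(b) If $D(x_2)<0$, then for all large $q$ the values $F(x_k)$ become negative, and $x_k\not\to0$.

**Proof.** Now (20) holds globally without error terms, and its square bracket equals $-D/G^2$. The bracket increases with $|\psi|$.

In case (a), necessarily $\kappa\nu>1$, and $|\psi|$ decreases to zero along the trajectory from $x_2$. Eventually $\dot\ell\le-\lambda/2$, so $x_2\in\mathcal W$.

In case (b), we have $\psi_2\ne0$. Otherwise $y_2=(1+\sigma\nu)y_1$ would vanish, which forces $W=0$. Hence $|\psi|\to\pi/2$, and the trajectory reaches $\{F<0\}$ in finite time.

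In each case the relevant part of the trajectory is bounded. Multiply $F$ by a smooth cutoff equal to one on a large ball containing this part, $x_1$ and $U$ in its interior. The new function satisfies (H). For it, (a) follows from Lemmas 3.3 and 4.1, with $\mathcal K$ a small closed disc about $x_2$. In case (b), Theorem 3.2 gives an iterate with $F(x_k)<0$.

By Theorem 3.2 and Lemma 4.1, the iterates concerned stay in the ball, so they are also iterates for $F$. The descent property in Lemma 3.1 needs only a bounded Hessian, and it completes (b). □

**Remark 4.1.** The cone $\{D>0\}$ is nonempty exactly when $\kappa\nu>1$. As $\kappa\to\infty$ it exhausts $\{F>0\}$, the largest region from which a strictly decreasing method could approach the saddle point.

**Remark 4.2.** Formula (26) of [5] allows either sign in front of $d_{k-1}$. The sign matters. With the plus sign and the quadratic above, if $y_1>0$, induction shows that every $d_k$ has a positive $y$-component. The steps remain positive, so $y_k$ increases. The case $y_1<0$ is symmetric. That variant can therefore converge to the saddle point only if $y_1=0$.

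We finish with an example in arbitrary dimension. For a unit vector $a\in\mathbb R^n$ and a standard Gaussian vector $w$, the population loss of phase retrieval is

$$F(x)=\tfrac14\,\mathbb E\big[\big((w^Tx)^2-(w^Ta)^2\big)^2\big]=\tfrac34\|x\|^4-\tfrac12\|x\|^2-(a^Tx)^2+\tfrac34.\tag{21}$$

Its minimum value $0$ is attained at $\pm a$. The points with $a^Tx=0$ and $\|x\|^2=1/3$ are strict saddle points, with value $2/3$.

**Theorem 4.3.** Let $F$ be given by (21), and assume (5) with $\kappa>\frac12$. There are $y_0,q_0>0$, depending only on $\kappa$ and $\rho$, such that the following holds for all $q\ge q_0$ and $n\ge2$. If $\|x_1\|=1$ and $0<|a^Tx_1|\le y_0$, then $(x_1,\frac18)$ is a start, and from it Algorithm 2.1 converges to a strict saddle point. For $x_1$ uniform on the unit sphere, this happens with probability at least $1-2e^{-ny_0^2/2}$.

**Proof.** The run stays in the plane spanned by $a$ and $x_1$. Use orthonormal coordinates $(r,y)$ there, with $y=a^Tx$ and $r_1>0$. The restricted function does not depend on $n$, and

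$$F_r=r(3\|x\|^2-1),\qquad F_y=3y(\|x\|^2-1),\qquad F_{ry}=6ry.$$

At $x^*=(1/\sqrt3,0)$ we have $\lambda=\nu=2$, so $\kappa\nu>1$.

Since $\nabla F(x_1)=(2r_1,0)$, the first step gives $x_2=(3r_1/4,y_1)$. At $y_1=0$ the ratios in (6) are $301/512>\frac12$ and $33/128<\frac12$. So for small $y_0$ the pair is a start with $v_1^Tv_2>0$, and both $|\psi_2|$ and $\|W\|$ are of exact order $|y_1|$. For large $q$, the later steps have length $O(1/q)$ and decrease $F$, so they stay in the bounded set $\{F\le1\}$. After a cutoff we may assume (H).

It remains to find an active index, uniformly as $y_1\to0$.

*The region.* On $\mathcal R=[\frac12,\frac45]\times[-\frac1{10},\frac1{10}]$ we have $G\le1$ and $|y|\le|F_y|\le|\psi|$. The only stationary point in $\mathcal R$ is $x^*$. Put

$$\mathcal V=\{x\in\mathcal R:\ F_r>0,\ |\psi|\le\beta\},\qquad 0<\beta<\min\{\psi_0,1/20\}.$$

There is $G'>0$, independent of $\beta$, such that the points of $\mathcal V$ with $G<G'$ lie in $S$. The remaining points form a compact set $\mathcal K$. As $\beta\downarrow0$, it shrinks to a subset of $\{y=0,\ 1/\sqrt3<r\le4/5\}$. On this segment (3) is the gradient flow, so the segment lies in the open set $\mathcal W$. Fix $\beta$ so small that $\mathcal K\subset\mathcal W$. Points of $\mathcal V$ satisfy $|y|\le1/20$ and $r>0.57$.

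Let $k\ge2$ and $x_k\in\mathcal V$. The vectors $v_k,e_k$ make angles at most $|\psi_k|+z_k$ with the $r$-axis, and the off-diagonal entry of $\bar H_k$ is $O(|\psi_k|+z_k)$. Hence (9) and (11) give

$$|\zeta_k-z_k|\le C\eta(|\psi_k|+z_k),\qquad |\psi_{k+1}-\psi_k|\le C\eta\min\{|\psi_k|+z_k,\ 1/z_k\}.\tag{22}$$

*The index 3.* The number $z_2=\|W\|/h$ is of exact order $q^2|y_1|$, so $z_2\ge|\psi_2|$. Put $\omega=\min\{z_2,1/z_2\}$. By (10), (22) and $s_3\ge\frac12$, the number $z_3$ is of exact order $q\omega$, and $|\psi_3|\le|\psi_2|+2C\eta\omega$. Thus

$$\eta|\psi_3|/z_3=O(y_1^2+q^{-3}).$$

For small $y_0$ and large $q$, we obtain $x_3\in\mathcal V$, $r_3\le0.76$, $|\psi_3|\le\beta/4$, and the case $k=3$ of

$$z_k>0,\qquad 4C\eta|\psi_k|\le z_k.\tag{23}$$

*Growth of $z_k$.* Suppose $x_k\in\mathcal V$, (23) holds and $z_k<\beta/8$. Then $C\eta(|\psi_k|+z_k)\le z_k/2$. By (10) and (22),

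$$z_{k+1}\ge qz_k/5,\qquad |\psi_{k+1}|\le|\psi_k|+z_k.$$

So (23) holds at $k+1$. While this continues, the numbers $z_k$ at least double, and therefore $|\psi_{k+1}|\le\beta/4+2z_k\le\beta/2$. The step has length $O(1/q)$ and decreases $r$, and it changes $v$ by $O(1/q)$. Hence $x_{k+1}\in\mathcal V$.

It follows that there is a first $k\ge3$ with $z_k\ge\beta/8$. At this index $x_k\in\mathcal V$, $r_k\le0.76$ and $|\psi_k|\le\beta/2$, so also $x_{k+1}\in\mathcal V$. If $z_k\le\sqrt q$, then $k$ is $(8/\beta)$-active. Otherwise Lemma 3.2 and (10) give $\frac14\le z_{k+1}\le2\sqrt q$, so $k+1$ is $(8/\beta)$-active. Since $\mathcal V\subset S\cup\mathcal K$, Lemma 4.1 gives $x_k\to x^*$.

For uniform $x_1$, the event $a^Tx_1=0$ has probability zero. The spherical cap estimate $\Pr(a^Tx_1\ge y_0)\le e^{-ny_0^2/2}$ (see [18, Lemma 2.2]) gives the stated bound. □

**Remark 4.3.** Theorem 4.3 uses exact arithmetic and the symmetry of (21), which confine the run to a plane. We make no claim of capture for general saddle points when $n\ge3$. Indeed, for a quadratic with a third eigenvalue $\lambda'>-\nu$, linearizing (7) at the capturing directions shows that the corresponding component of $u$ grows at rate $\lambda'+\nu$.

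## 5. Conclusion

Under the scaling (5) and from a regular start, the algorithm of [5] sustains an oscillation across the gradient, and the bias of this oscillation produces the flow (7). In the plane, saddle points with $\kappa\nu>1$ then attract open sets of starts, and this threshold is sharp for quadratics. On the population loss of phase retrieval with $\kappa>\frac12$ and the stated first step, capture is the typical outcome in high dimension. It remains open whether (7) almost always avoids saddle points whose Hessian has at least three distinct eigenvalues.

## References

[1] Nocedal, J. and Wright, S.J. (1999) Numerical Optimization. Springer, New York.

[2] Sun, J. and Zhang, J.P. (2001) Global Convergence of Conjugate Gradient Methods without Line Search. *Annals of Operations Research*, **103**, 161-173.

[3] Shi, Z.J. and Shen, J. (2005) Convergence of Descent Method without Line Search. *Applied Mathematics and Computation*, **167**, 94-107.

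[4] Zhou, G.M. (2009) A Descent Algorithm without Line Search for Unconstrained Optimization. *Applied Mathematics and Computation*, **215**, 2528-2533.

[5] Chen, C.L., Luo, L.L., Han, C.H. and Chen, Y. (2018) Global Convergence of an Extended Descent Algorithm without Line Search for Unconstrained Optimization. *Journal of Applied Mathematics and Physics*, **6**, 130-137.

[6] Kovachki, N.B. and Stuart, A.M. (2021) Continuous Time Analysis of Momentum Methods. *Journal of Machine Learning Research*, **22**, 1-40.

[7] Barrett, D.G.T. and Dherin, B. (2021) Implicit Gradient Regularization. *International Conference on Learning Representations*.

[8] Cattaneo, M.D. and Shigida, B. (2025) Modified Loss of Momentum Gradient Descent: Fine-Grained Analysis. arXiv:2509.08483.

[9] Cohen, J.M., Damian, A., Talwalkar, A., Kolter, J.Z. and Lee, J.D. (2025) Understanding Optimization in Deep Learning with Central Flows. *International Conference on Learning Representations*.

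[10] Regis, E. and Chewi, S. (2026) Unifying Central Flow, Rod Flow, and the Edge Coupling. arXiv:2611.08358.

[11] Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I. and Recht, B. (2019) First-Order Methods Almost Always Avoid Strict Saddle Points. *Mathematical Programming*, **176**, 311-337.

[12] O'Neill, M. and Wright, S.J. (2019) Behavior of Accelerated Gradient Methods near Critical Points of Nonconvex Functions. *Mathematical Programming*, **176**, 403-427.

[13] Muşat, A.-A. and Boumal, N. (2025, revised 2026) Gradient Descent Avoids Strict Saddles with a Simple Line-Search Method Too. arXiv:2507.13804.

[14] Ziyin, L., Li, B., Simon, J.B. and Ueda, M. (2022) SGD Can Converge to Local Maxima. *International Conference on Learning Representations*.

[15] Kapitza, P.L. (1951) Dynamic Stability of a Pendulum with an Oscillating Point of Suspension. *Zhurnal Eksperimental'noi i Teoreticheskoi Fiziki*, **21**, 588-597. (In Russian)

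[16] Chen, Y., Chi, Y., Fan, J. and Ma, C. (2019) Gradient Descent with Random Initialization: Fast Global Convergence for Nonconvex Phase Retrieval. *Mathematical Programming*, **176**, 5-37.

[17] Bégout, P., Bolte, J., Mariotti, T. and Silva, F. (2026) Gradient Extremals, Talwegs, Valleys, and Directional Alignment for Generic Gradient Descent. arXiv:2604.11213.

[18] Ball, K. (1997) An Elementary Introduction to Modern Convex Geometry. In: Levy, S., Ed., *Flavors of Geometry*, Cambridge University Press, Cambridge, 1-58.
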